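\documentclass[final,3p,times,nopreprintline]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\utau}{\underline{\tau}}
\newcommand{\unu}{\underline{\tilde{\nu}}}
\newcommand{\loss}[1]{\mathcal{L}_{\mathcal{B}_{#1}}}

\begin{document}

\begin{frontmatter}

\title{AdaTerm Revisited: A Direct Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimizers for deep learning are commonly supported by regret bounds from online convex optimization.
For the noise-robust optimizer AdaTerm, Ilboudo, Kobayashi and Matsubara obtained such a bound without the AMSGrad modification, by splitting the regret into three sums and tracking the momentum through each of them.
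This paper proves the same bound, with the same constants and assumptions, in a few lines.
The proof applies Young's inequality to the gradient itself and uses neither the momentum nor the parameter update.
The printed theorem has a misprinted summation index; we prove it with the range found in its original derivation and show that the shorter range would make it false.
Our argument also reveals that every feasible sequence of iterates satisfies the bound, which therefore does not imply convergence.
A separate example shows that projected AdaTerm can suffer linear regret for every choice of its hyper-parameters.
\end{abstract}

\begin{keyword}
Regret bound \sep Online convex optimization \sep Stochastic gradient descent \sep AdaTerm
\end{keyword}

\end{frontmatter}

\section{Introduction}

Deep neural networks are mostly trained by variants of stochastic gradient descent that, like Adam~\cite{kingma}, divide a running average of the gradients by a running estimate of their scale.
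The usual theoretical support for such an optimizer is a bound on its regret.
Reddi et al.~\cite{reddi} showed that the average regret of Adam need not vanish, and proposed AMSGrad, which prevents the scale estimate from decreasing.
Many later analyses have adopted that modification.

AdaTerm, due to Ilboudo, Kobayashi and Matsubara~\cite{adaterm}, estimates the average and the scale under a Student's t-model, so that outlying gradients receive little weight.
The main theorem of that paper~\cite[Theorem~4.2]{adaterm} bounds the regret without AMSGrad.
Its proof rewrites the gradients in terms of the momentum and estimates the resulting sums.
It then expands the momentum to return to the gradients.

We show that this round trip can be removed.
The momentum does not appear in the final bound, and Young's inequality, applied directly to each gradient, produces all four of its terms with coefficients no larger than required.

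This study makes two contributions:
\begin{enumerate}
    \item A short, self-contained proof of the AdaTerm regret bound and of its non-robust corollary (section~\ref{sec:derivation});
    \item Two examples that delimit the theorem: one settles how its misprinted index must be read, and the other refutes the $\mathcal{O}(\sqrt{T})$ rate inferred from it in~\cite{adaterm} (section~\ref{sec:discussion}).
\end{enumerate}
The first contribution does not depend on the second.

\section{Problem statement}
\label{sec:problem}

\subsection{Online optimization problem}

At step $t$, the optimizer selects $\theta_t$ in a feasible set $\mathcal{F} \subset \mathbb{R}^d$, incurs the mini-batch loss $\loss{t}(\theta_t)$, and observes a (sub)gradient $g_t$ of $\loss{t}$ at $\theta_t$.
Its regret against a comparator $\theta^* \in \mathcal{F}$ is
\begin{align}
    R_T = \sum_{t=1}^{T} \bigl( \loss{t}(\theta_t) - \loss{t}(\theta^*) \bigr).
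\end{align}
Operations on vectors are element-wise, $g_{t,i}$ is the $i$-th entry of $g_t$, and
$\norm{g^2_{1:T-1,i}}_2 = \bigl( \sum_{t=1}^{T-1} g_{t,i}^4 \bigr)^{1/2}$.

\subsection{AdaTerm optimizer}

The hyper-parameters are $\alpha, \epsilon, \unu > 0$ and $\beta \in (0,1)$.
Starting from $m_0 = 0$ and $v_{0,i} = \epsilon^2$, AdaTerm computes
\begin{align}
    s_t &= (g_t - m_{t-1})^2,
    &
    Q_t &= \frac{1}{d} \sum_{i=1}^{d} \frac{s_{t,i}}{v_{t-1,i}},
    \label{eq:s}
    \\
    \tau_t &= (1-\beta) \frac{\tilde{\nu}_{t-1}}{\tilde{\nu}_{t-1} + Q_t},
    &
    \Delta s_t &= \max\left( \epsilon^2, \frac{s_t - Q_t v_{t-1}}{\tilde{\nu}_{t-1}} \right),
    \label{eq:tau}
    \\
    m_t &= (1-\tau_t) m_{t-1} + \tau_t g_t,
    &
    v_t &= (1-\tau_t) v_{t-1} + \tau_t (s_t + \Delta s_t).
    \label{eq:mv}
\end{align}
Here $\tau_t$ is the factor called $\tau_{mv}$ in~\cite{adaterm}.
The degrees-of-freedom parameter $\tilde{\nu}_t$ is a deterministic function of $g_1, \dots, g_t$ and the hyper-parameters, and it satisfies $\tilde{\nu}_t \geq \unu$.
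Our results hold for any rule with these two properties.\footnote{In~\cite{adaterm}, $\tilde{\nu}_0 = \unu + \epsilon$, and $\tilde{\nu}_t$ is a convex combination of $\tilde{\nu}_{t-1}$ and a target that exceeds $\unu$ whenever $\tilde{\nu}_{t-1}$ does. The mixing weight is normalized there under the convention, which we retain, that $(\tilde{\nu}_{t-1}+1)/(\tilde{\nu}_{t-1}+Q_t)$ does not fall below the floating-point threshold $\epsilon_{\mathrm{float}}$.}

The parameter update analyzed in~\cite{adaterm} is
\begin{align}
    \theta_{t+1} = \Pi_{\mathcal{F}} \left( \theta_t - \alpha_t \frac{m_t}{\sqrt{v_t}} \right),
    \qquad \alpha_t = \frac{\alpha}{\sqrt{t}},
    \label{eq:update}
\end{align}
where $\Pi_{\mathcal{F}}$ is the projection onto $\mathcal{F}$ in the norm $\bigl(\sum_i v_{t,i}^{1/2} x_i^2\bigr)^{1/2}$.
Our proof of the bound needs only $\theta_t \in \mathcal{F}$.
It thus also covers bias correction, as well as unprojected runs that remain in the domain $\mathcal{F}$ of the losses.

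\section{Previous work}
\label{sec:prev_work}

\subsection{The momentum decomposition}

\subsubsection{Overview}

The only earlier proof of the bound known to us is that of~\cite[Appendix~A]{adaterm}.
It adapts an identity of Alacaoglu et al.~\cite[Lemma~1]{alacaoglu} to a time-varying weight.
With $M_t = \langle m_t, \theta_t - \theta^* \rangle$, the identity reads
\begin{align*}
    \langle g_t, \theta_t - \theta^* \rangle
    = M_{t-1}
    + \frac{1-\tau_t}{\tau_t} \langle m_{t-1}, \theta_{t-1} - \theta_t \rangle
    + \frac{M_t - M_{t-1}}{\tau_t}.
\end{align*}
After summing over $t$, the first part is bounded by Young's inequality, and the second by H\"older's inequality and the non-expansiveness of the projection.
The third requires summation by parts, a bound on $|\tau_t - \tau_{t-1}|$, and a separate estimate of the boundary term.
All three leave squared norms of $m_t$, which are removed by unrolling the momentum recursion and rearranging nested geometric sums.

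\subsubsection{Limitations of the decomposition}

In~\cite{alacaoglu}, the decomposition pays off because the monotone scale of AMSGrad lets the estimate of $\sum_t M_t$ telescope.
In~\cite{adaterm}, each $M_t$ is bounded separately, so that benefit is lost and the sum $\sum_t \alpha_t^{-1} v_{t,i}^{1/2}$ remains.
A sum of this form also arises from Young's inequality in~\cite[Theorem~4]{reddi}.
Alacaoglu et al.\ observed that, for a constant momentum parameter, it makes the latter bound of order $T^{3/2}$.

\subsection{Contributions}

Young's inequality with a weight proportional to $1/\alpha_t$ is standard in this literature~\cite{kingma,reddi,alacaoglu}, and the constants $1/2$ and $1/4$ used below are those applied to $M_t$ in~\cite{adaterm}.
Our observation is that, once the inequality is applied to $g_t$ in place of $m_t$, the decomposition and all the estimates it calls for become unnecessary.
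Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[ht]
    \caption{Steps required by the two proofs}
    \label{tab:comparison}
    \centering
    \begin{tabular}{l | c c}
        \hline\hline
        & Original proof~\cite{adaterm} & This paper \\
        \hline
        Three-part decomposition of the regret & Yes & No \\
        Parameter update and non-expansive projection & Yes & No \\
        Summation by parts and variation of $\tau_t$ & Yes & No \\
        Unrolled momentum and nested geometric sums & Yes & No \\
        Young's inequality & Yes & Yes \\
        Cauchy--Schwarz against the harmonic sum & Yes & Yes \\
        \hline\hline
    \end{tabular}
\end{table}

\section{Derivation of the regret bound}
\label{sec:derivation}

\subsection{Statement}

We work under the hypotheses of~\cite{adaterm}.

\begin{assumption}
\label{asmp}
The set $\mathcal{F}$ is compact and convex, and each $\loss{t} : \mathcal{F} \to \mathbb{R}$ is convex and lower semicontinuous.
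We write $D = \max_{x,y \in \mathcal{F}} \norm{x-y}_\infty$, and $G$ denotes a bound on all the $\norm{g_t}_\infty$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~4.2]{adaterm}}]
\label{th:main}
Let Assumption~\ref{asmp} hold, let $T \geq 2$, and let $0 < \utau \leq \tau_t$ for all $t \leq T$.
Put
\begin{align*}
    A = \frac{\utau^2 + 1 - (\beta + \utau)}{2\utau^2},
    \qquad
    B = \frac{(1-\beta)^2}{\utau^2},
    \qquad
    C = \frac{\utau(1-\utau) + (1-\beta)}{2\utau^2}.
\end{align*}
Then, for every $\theta^* \in \mathcal{F}$, the regret of AdaTerm with $\alpha_t = \alpha/\sqrt{t}$ satisfies
\begin{align}
\begin{split}
    R_T \leq{}& \frac{D^2 \sqrt{T}}{4 \tau_T \alpha} \sum_{i=1}^{d} v_{T,i}^{1/2}
    + A \sum_{t=1}^{T-1} \frac{D^2}{\alpha_t} \sum_{i=1}^{d} v_{t,i}^{1/2}
    \\
    &+ \frac{B \alpha}{\epsilon \sqrt{T}} \sum_{k=1}^{T} \sum_{i=1}^{d} (1-\utau)^{T-k} g_{k,i}^2
    + \frac{B C \alpha}{\epsilon} \sqrt{1 + \ln(T-1)} \sum_{i=1}^{d} \norm{g^2_{1:T-1,i}}_2 .
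\end{split}
\label{eq:main}
\end{align}
\end{theorem}

\begin{corollary}[{Non-robust case, \cite[Corollary~4.3]{adaterm}}]
\label{cor:gauss}
In the limit $\unu \to \infty$, where $\tau_t = 1-\beta$ and $\Delta s_t = \epsilon^2$, eq.~\eqref{eq:main} holds with
$\tau_T = \utau = 1-\beta$, $A = \frac{1}{2}$, $B = 1$ and $C = \frac{1+\beta}{2(1-\beta)}$.
\end{corollary}

In~\cite{adaterm}, the third term is printed with $\sum_{t=1}^{T-1}$ in front of a summand indexed by $k$, which leaves $k$ undefined.
We have written $\sum_{k=1}^{T}$, as in the derivation of that term in~\cite[Appendix~A.6]{adaterm}.
Section~\ref{sec:index} treats the other readings.

\subsection{Bound of the regret}

\begin{proof}[Proof of Theorem~\ref{th:main} and Corollary~\ref{cor:gauss}]
By induction on $t$, we have $0 < \tau_t \leq 1-\beta$ and $v_{t,i} \geq \epsilon^2$.
Indeed, $Q_t \geq 0$ in eq.~\eqref{eq:tau}, and eq.~\eqref{eq:mv} then makes $v_{t,i}$ an average of two numbers that are at least $\epsilon^2$.
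In particular $\utau \leq \tau_T \leq 1-\beta < 1$, so that
\begin{align}
    \frac{1}{\tau_T} \geq 1,
    \qquad
    A = \frac{1}{2} + \frac{1-\beta-\utau}{2\utau^2} \geq \frac{1}{2},
    \qquad
    B \geq 1,
    \qquad
    C \geq \frac{1-\beta}{2\utau^2} \geq \frac{1}{2}.
    \label{eq:coefficients}
\end{align}

Let $c > 0$.
Convexity, Young's inequality $xy \leq \zeta x^2 + y^2/(4\zeta)$ with $\zeta = c\epsilon/\alpha_t$, and $\epsilon \leq v_{t,i}^{1/2}$ give
\begin{align}
    \loss{t}(\theta_t) - \loss{t}(\theta^*)
    \leq \langle g_t, \theta_t - \theta^* \rangle
    \leq \sum_{i=1}^{d} D |g_{t,i}|
    \leq \sum_{i=1}^{d} \left( \frac{c D^2}{\alpha_t} v_{t,i}^{1/2} + \frac{\alpha_t}{4 c \epsilon} g_{t,i}^2 \right).
    \label{eq:step}
\end{align}
Sum over $t$, taking $c = 1/2$ for $t < T$ and $c = 1/4$ for $t = T$.
By the Cauchy--Schwarz inequality and $\sum_{t=1}^{T-1} 1/t \leq 1 + \ln(T-1)$, we have
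$\sum_{t=1}^{T-1} \alpha_t g_{t,i}^2 \leq \alpha \sqrt{1+\ln(T-1)} \, \norm{g^2_{1:T-1,i}}_2$.
Hence
\begin{align}
\begin{split}
    R_T \leq{}& \frac{D^2 \sqrt{T}}{4 \alpha} \sum_{i=1}^{d} v_{T,i}^{1/2}
    + \frac{1}{2} \sum_{t=1}^{T-1} \frac{D^2}{\alpha_t} \sum_{i=1}^{d} v_{t,i}^{1/2}
    \\
    &+ \frac{\alpha}{\epsilon \sqrt{T}} \sum_{i=1}^{d} g_{T,i}^2
    + \frac{\alpha}{2\epsilon} \sqrt{1 + \ln(T-1)} \sum_{i=1}^{d} \norm{g^2_{1:T-1,i}}_2 .
\end{split}
\label{eq:strong}
\end{align}
By eq.~\eqref{eq:coefficients}, each of these four terms is at most the corresponding term of eq.~\eqref{eq:main}; for the third, the summand $k = T$ suffices.
This proves the theorem.
The same argument applies with $\tau_t = \utau = 1-\beta$ and $\Delta s_t = \epsilon^2$, which gives the corollary.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof above is complete, and eq.~\eqref{eq:strong} strengthens the theorem by removing all negative powers of $\utau$ and $\tau_T$.
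We now examine two limits of the statement itself.
The propositions of this section are proved in \ref{apdx:proofs}.

\subsection{Range of summation in the third term}
\label{sec:index}

Only the summand $k = T$ of the third term was used.
We have therefore proved every reading of the misprint that includes this summand.
Any reading that omits it, such as $\sum_{k=1}^{T-1}$, is false.

\begin{proposition}
\label{prop:index}
For every $T \geq 2$ and all hyper-parameters, there is a one-dimensional problem satisfying Assumption~\ref{asmp} on which eq.~\eqref{eq:main} fails if the summand $k = T$ is deleted, whatever coefficients are given to the other summands of the third term.
\end{proposition}

\subsection{Gap between the regret bound and convergence}

Eq.~\eqref{eq:step} passes through the trivial estimate $R_T \leq D \sum_t \norm{g_t}_1$.
Thus the right-hand side of eq.~\eqref{eq:main} is never smaller than that estimate, and the theorem holds for any choice of iterates in $\mathcal{F}$.
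Moreover, on every problem its second term is at least
\begin{align*}
    \frac{d D^2 \epsilon}{2\alpha} \sum_{t=1}^{T-1} \sqrt{t}
    \geq \frac{d D^2 \epsilon}{3\alpha} (T-1)^{3/2}.
\end{align*}
The $\mathcal{O}(\sqrt{T})$ rate asserted in the paragraph after~\cite[Corollary~4.3]{adaterm} therefore does not follow from the theorem.
Nor can another argument establish it under the same assumptions.

\begin{proposition}
\label{prop:linear}
For all hyper-parameters and every $G \geq 40\epsilon$, there is a sequence of linear losses on $\mathcal{F} = [0,1]$ with $|g_t| \leq G$ on which the iterates of eq.~\eqref{eq:update}, started from any $\theta_1 \in \mathcal{F}$, satisfy
$\liminf_{T \to \infty} R_T / T \geq G/8$ against $\theta^* = 1$.
\end{proposition}

Examples of this kind originate with Reddi et al.~\cite{reddi}, who exploited the fact that an adaptive denominator can damp the gradients pointing in the correct direction.
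For Adam, they are now known for all decay factors~\cite{heilman,anon}.
Our argument follows the outline of Heilman and Mohanty~\cite{heilman}, which establishes a drift over one block of steps and then accounts for the projection; they also sketch a construction with two long phases.
The adaptation made here handles the centered scale and the data-dependent weight $\tau_t$ of AdaTerm.
Being a worst-case example, it does not contradict the experiments reported in~\cite{adaterm}.

\section{Conclusion}

The regret bound of AdaTerm follows from Young's inequality, the Cauchy--Schwarz inequality, and the two facts $v_{t,i} \geq \epsilon^2$ and $\tau_t \leq 1-\beta$.
No analysis of the momentum or of the parameter update is needed.
For the same reason, the bound does not distinguish AdaTerm from any other feasible method.
In view of Proposition~\ref{prop:linear}, a sublinear guarantee will require either further assumptions on the losses or a change to the algorithm.

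\appendix

\section{Proof of the counterexamples}
\label{apdx:proofs}

Nothing in this appendix is used in the proof of Theorem~\ref{th:main}.

\subsection{Preliminary}

Both examples have $d = 1$ and linear losses $\loss{t}(\theta) = g_t \theta$.
The statistics $m_t$, $v_t$ and $\tau_t$ then depend on the slopes $g_1, \dots, g_t$, but not on $\mathcal{F}$ or on the iterates.
If $|g_t| \leq G$ for all $t$, then $|m_t| \leq G$ and $Q_t \leq 4G^2/\epsilon^2$, so that
\begin{align}
    \tau_t \geq \utau := \frac{(1-\beta)\,\unu}{\unu + 4G^2/\epsilon^2} > 0
    \qquad \text{for all } t.
    \label{eq:tau_lower}
\end{align}

\subsection{Proof of Proposition~\ref{prop:index}}

Take $\mathcal{F} = [0,D]$, $\theta_1 = D$, $\theta^* = 0$, $g_T = 1$, and $g_t = 0$ for $t \neq T$.
Choose $\utau$ as in eq.~\eqref{eq:tau_lower} with $G = 1$.
Since $m_t = 0$ for $t < T$, we have $\theta_T = D$ and $R_T = D$.
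Without the summand $k = T$, the last two terms of eq.~\eqref{eq:main} vanish.
The first two add up to $K D^2$, where $K > 0$ does not depend on $D$.
The inequality therefore fails for $0 < D < 1/K$. \qed

\subsection{Proof of Proposition~\ref{prop:linear}}

\paragraph{The losses}
Put $a = G/4 \geq 10\epsilon$, and divide time into blocks of $2n$ steps, with $n$ to be chosen.
In the first half of a block, let $g_t$ be whichever of $-2a$ and $-4a$ is farther from $m_{t-1}$, taking $-2a$ in a tie; thus $s_t \geq a^2$.
In the second half, let $g_t = a$.
Because $m_{t-1}$ is determined by the earlier slopes, this defines one fixed sequence, independent of $\theta_1$.
The slopes of each block sum to at most $-na$.

\paragraph{Drift over a block}
We have $m_t \in [-4a, a]$ and hence $s_t \leq 25a^2$.
Since $d = 1$, we also have $s_t = Q_t v_{t-1}$ and $\Delta s_t = \epsilon^2$.
Therefore $y_t = v_t - \epsilon^2$ satisfies
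\begin{align*}
    y_t = (1-\tau_t) y_{t-1} + \tau_t s_t,
    \qquad 0 \leq y_t \leq 25a^2.
\end{align*}
Let $u_t = m_t/\sqrt{v_t}$, so that $|u_t| \leq U := 4a/\epsilon$.
Let $q = 1 - \utau \in (0,1)$, with $\utau$ from eq.~\eqref{eq:tau_lower}.
Neither $U$ nor $q$ depends on $n$.

During a first half, $a^2 - y_t \leq (1-\tau_t)(a^2 - y_{t-1})$.
At its $j$-th step we thus have $y_t \geq a^2(1-q^j)$, whence $|u_t| \leq 4/\sqrt{1-q^j}$.

At the $j$-th step of a second half, $|m_t - a| \leq 5a q^j$ and $s_t \leq 25a^2 q^{2(j-1)} \leq 25a^2 q^{j-1}$.
From $y_t \leq q y_{t-1} + s_t$, induction on $j$ gives $y_t \leq 25a^2 (j+1) q^{j-1}$.
Hence $u_t$ approaches $a/\epsilon \geq 10$ as $j$ grows, uniformly in the block and in $n$.

Consequently there is an integer $L$, independent of the block and of $n$, such that for $j > L$ we have $u_t \geq -5$ in the first half and $u_t \geq 9$ in the second.
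We fix $n > L$ so large that, in every block,
\begin{align}
    \sum_{t \in \text{block}} u_t \geq 4(n-L) - 2LU \geq 2.
    \label{eq:drift}
\end{align}

\paragraph{Limit of the iterates}
Let $x_b$ and $\gamma_b$ be the values of $\theta_t$ and $\alpha_t$ at the first step of block $b$.
Within that block, the iterate travels a distance of at most $2nU\gamma_b$.
Also, $\alpha_t/\gamma_b \to 1$ uniformly over the block as $b \to \infty$.
Eq.~\eqref{eq:drift} and $|u_t| \leq U$ therefore give $\sum_{t \in \text{block } b} \alpha_t u_t \geq \gamma_b$ for all large $b$.
For such $b$, there are two cases:
\begin{itemize}
    \item Some update of the block lands on $0$. Then $x_{b+1} \leq 2nU\gamma_b$.
    \item No update lands on $0$. Then $\theta_{t+1} \leq \theta_t - \alpha_t u_t$ throughout the block, so $x_{b+1} \leq x_b - \gamma_b$.
\end{itemize}
Since $\sum_b \gamma_b = \infty$ and $x_b \geq 0$, the first case occurs infinitely often.
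Between its occurrences $x_b$ decreases, and $\gamma_b \to 0$.
It follows that $x_b \to 0$, and hence that $\theta_t \to 0$.

\paragraph{Lower bound on the regret}
As $\theta_t \to 0$ and $|g_t| \leq G$, we have $\sum_{t=1}^{T} g_t \theta_t = o(T)$.
Against $\theta^* = 1$, this yields
\begin{align*}
    R_T = \sum_{t=1}^{T} g_t \theta_t - \sum_{t=1}^{T} g_t
    \geq na \cdot \frac{T}{2n} - o(T)
    = \frac{G}{8}\, T - o(T),
\end{align*}
as claimed. \qed

\end{document}
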